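# Limits of rapid Lyapunov control: a lower bound for single-field quantum systems and sharp settling times for two levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov control steers a closed quantum system to an eigenstate with a field $u=f(T)$, where $T$ is the coefficient of $u$ in the derivative of a Lyapunov function $\mathrm{tr}(P\rho)$ and $Tf(T)\le0$. Kuang, Dong and Petersen proposed to accelerate the transfer by shaping $f$. We bound what shaping can gain, measured by the worst-case time to reach infidelity $\varepsilon$ from pure states of fidelity at least a fixed $F_0>0$. Let $\Lambda=\ln(1/\varepsilon)$, and let $\Omega$ be the largest transition frequency of the target. For an $N$-level system with one field, a non-degenerate target and diagonal $P$, every continuous $f$ needs time at least $(\sqrt{2\Lambda}-O(1))/\Omega$. For two levels with a bounded transverse field, we find the exact leading term as $\varepsilon\to0$, where $f$ is continuously differentiable and may depend on $\varepsilon$. It is $\Lambda/(2\Omega)$ for concave laws, which include the approximate bang-bang laws, $\frac32\pi^{1/3}\Lambda^{2/3}/\Omega$ for monotone laws, and $\sqrt{2\Lambda}/\Omega$ for general laws. The last two values are attained asymptotically by staircase-shaped and comb-shaped control functions.

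## 1 Introduction

Fast state transfer limits the exposure of a quantum system to decoherence and model errors. Lyapunov control [1,2] is an attractive way to design transfers, because a single rule produces a field for every initial state. The rule is simulated in closed loop, and the resulting field is applied in open loop. In its standard form the field is proportional to a scalar signal $T$, so it fades as the target is approached.

Hou et al. [3] replaced the proportional rule by a bang-bang rule, which maximizes the instantaneous decrease of the Lyapunov function. Kuang, Dong and Petersen [4] showed that this rule can chatter and stall. They considered a general continuously differentiable control function $u=f(T)$ and proposed switching laws and two approximate bang-bang (ABB) functions. Their simulations show that a harder function is faster at first and slower later, and they leave the optimization of their parameters open. Later work [5,6] reports finite-time convergence with fractional-power laws. The signal used in [5] is $T$ divided by the square root of the fidelity, so that law is not a function of $T$ alone. To our knowledge, no lower bound valid for all functions $f$ has been given.

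Near its target, a two-level system is a perturbation of the oscillator $\ddot q+g(\dot q)+q=0$. Among linear dampers, critical damping has the best exponential rate; see [7] for finite thresholds. Faster decay is known when the damper has more information. Ghisi, Gobbino and Haraux [8] obtain any decay rate with a time-dependent coefficient, and Ruderman [9] obtains superexponential convergence with a damping that also depends on position. For monotone friction depending on velocity alone, Vázquez [10] studies the special orbits that stop in finite time. Our problem allows neither a clock nor a second signal, and it asks that all orbits be fast.

We prove a lower bound for every continuous control function in $N$-level systems with one field and a non-degenerate target. For two-level systems with a transverse field, we determine the best worst-case time to reach infidelity $e^{-\Lambda}$ in three classes. The function may be tuned to $\Lambda$, but not to the initial state.

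| Control functions | Leading term of the best time, in units of $1/\Omega$ |
|---|---|
| concave, including both ABB laws of [4] | $\frac12\Lambda$ |
| monotone | $\frac32\pi^{1/3}\Lambda^{2/3}$ |
| all functions admitted in [4] | $\sqrt{2\Lambda}$ |

Thus tuning the ABB parameters gains at most a constant factor. Other functions in the same framework gain an unbounded factor, and the last row is the limit of that framework.

The reason is that high gain accelerates a few trajectories and delays the others. Our designs funnel the delayed trajectories onto one fast trajectory, and our lower bounds show that the delay cannot be avoided. The monotone design alternates strong damping with a free quarter-turn, as the time-dependent construction of [8] does. Here the alternation has to be produced by the signal itself.

Section 2 states the model. Section 3 proves the $N$-level lower bound. Section 4 treats concave and monotone functions for two levels, and Section 5 constructs the optimal functions. Section 6 gives an example, and Section 7 concludes.

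**Notation**

- $\Lambda=\ln(1/\varepsilon)$ and $L=\Lambda/2-1$.
- $\langle\cdot,\cdot\rangle$: the real inner product on $\mathbb C^{N-1}\cong\mathbb R^{2N-2}$.
- $|I|$: the Lebesgue measure of a set of times $I$.
- $O(\cdot)$ and $o(\cdot)$ are uniform in $f$. They may depend on the system, on $P,F_0,S$, and on an auxiliary number $\delta$. In proofs, $L$ is assumed large.

## 2 System model and settling time

### 2.1 Model

Consider pure states $\rho=|\psi\rangle\langle\psi|$ of the system

$$\dot\rho=-i[H_0+uH_1,\rho],\qquad H_0=\mathrm{diag}[0,\omega_1,\dots,\omega_{N-1}].\tag{1}$$

The target is the first basis vector $|0\rangle$, and the fidelity is $F=|\psi_0|^2$. We assume that every $\omega_j\ne0$ and that $H_1|0\rangle$ is not a multiple of $|0\rangle$. Put $\Omega=\max_j|\omega_j|$.

The Lyapunov function is $V=\mathrm{tr}(P\rho)$, where $P=\mathrm{diag}[0,p_1,\dots,p_{N-1}]$ is fixed and all $p_j>0$. We normalize $\max_jp_j=1$. Then

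$$\dot V=uT,\qquad T=\mathrm{tr}(-i\rho[P,H_1]).$$

A *control function* is a continuous $f:\mathbb R\to\mathbb R$ with $Tf(T)\le0$, and the field is $u=f(T)$. Solutions extend to all positive and negative times because the state space is compact. They need not be unique if $f$ is only continuous.

### 2.2 Settling time

Fix $F_0\in(0,1)$.

**Definition 1.** The settling time $\tau(\varepsilon,f)\in[0,\infty]$ is the least time after which every solution with $F(0)\ge F_0$ satisfies $1-F\le\varepsilon$.

We call $f$ *monotone* if it is nonincreasing. We call it *concave* if it is odd and $-f$ is concave on $[0,\infty)$. Concave control functions are monotone. The standard law and the two ABB laws of [4],

$$f(T)=-KT,\qquad f(T)=-S\tanh\frac{\gamma T}{2},\qquad f(T)=-\frac{ST}{|T|+\beta},\tag{2}$$

are concave for all positive values of their parameters.

In the proofs we rescale time so that $\Omega=1$, and we write $\tau=\tau(\varepsilon,f)$. Let $\varrho=2\sqrt V$, and fix $\varrho_0>0$ so small that $\varrho\le\varrho_0$ implies $F\ge F_0$. In the shell

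$$\mathcal A=\{e^{-L}\le\varrho\le\varrho_0\}$$

we have $1-F\ge\varrho^2/4>\varepsilon$. Since $\varrho$ is nonincreasing, this gives the fact behind all our lower bounds:

**(C)** If $\tau<\infty$, every solution that meets $\mathcal A$, extended in both time directions, crosses all of $\mathcal A$ and spends time at most $\tau$ in it.

## 3 A lower bound for $N$-level systems

### 3.1 High gain creates a barrier

Near the target, choose the global phase so that $\psi_0>0$, and use the coordinates $\zeta_j=2\sqrt{p_j}\,\psi_j$ for $j\ge1$. Then $|\zeta|=\varrho$ and

$$\dot\zeta=A\zeta+u\,(b+O(\varrho)),\qquad A=-i\,\mathrm{diag}[\omega_j],\quad b_j=-2i\sqrt{p_j}\,(H_1)_{j0}.$$

As a real matrix, $A$ is skew-symmetric and invertible with norm $1$. Also $b\neq0$. Define

$$y=\frac{2T}{|b|},\qquad g(y)=-|b|\,f\Big(\frac{|b|y}{2}\Big),\qquad \hat b=\frac b{|b|}.$$

Then $yg(y)\ge0$. The identity $\varrho\dot\varrho=2uT$ shows that the smooth function $y$ equals $\langle\hat b,\zeta\rangle+O(\varrho^2)$. Hence

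$$\varrho\dot\varrho=-yg(y),\qquad \dot y=q-c\,g(y),\qquad |q|\le\varrho+O(\varrho^2),\quad c=1+O(\varrho).\tag{3}$$

**Lemma 2.** There are $a_0,C_0>0$, independent of $f$, with the following property. If $0<a\le a_0$ and $|g(\eta)|\ge a+C_0a^2$ for some $\eta\neq0$, then some solution with $\varrho(0)=a$ satisfies

$$\varrho(t)\ge a-|\eta|t-C_0a^2(1+t)\qquad(t\ge0).$$

**Proof.** We treat $\eta>0$; the other case follows by changing signs. Let $\nu=1/|A^{-1}\hat b|\le1$ and $d=\nu A^{-1}\hat b$. The unit vector $d$ is orthogonal to $b$ because $A^{-1}$ is skew-symmetric. Therefore $\xi=\langle d,\zeta\rangle$ satisfies

$$\dot\xi=-\nu y+O(\varrho^2+\varrho|g(y)|).\tag{4}$$

The vector $d$ is tangent to the surface $y=0$ at the origin. We can thus start on that surface with $\varrho=a$ and $\xi=a-O(a^2)$. Then $\varrho\le a$ at all later times.

If $C_0$ is large and $a_0$ is small, (3) gives $\dot y<0$ whenever $y=\eta$. Hence $y\le\eta$ for all $t\geq0$. Equation (3) also gives $\frac{d}{dt}|y|\le2a-\frac12|g(y)|$ almost everywhere, so $\int_0^t|g(y)|\le4at$. Integrating (4) and using $\varrho\ge\xi$ proves the lemma. ∎

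### 3.2 The lower bound

**Theorem 3.** Under the assumptions of Section 2.1, there is a constant $C$, depending only on $H_0,H_1,P,F_0$, such that every continuous control function and every $\varepsilon\in(0,1)$ satisfy

$$\Omega\,\tau(\varepsilon,f)\ge\sqrt{2\ln(1/\varepsilon)}-C.$$

No bound on the amplitude of $f$ is assumed.

**Proof.** We may assume $\tau\le L$. Let

$$\kappa=\max_{|y|\le2L^{-4}}\frac{|g(y)|}{\max\{|y|,e^{-L}\}}.$$

Suppose first that $\kappa\ge4$. Take a maximizer $\eta$ and put

$$\bar\eta=\max\{|\eta|,e^{-L}\},\qquad k=\min\{\kappa,2L\},\qquad a=(k-1)\bar\eta .$$

Since $a^2\le8L^{-2}\bar\eta$, Lemma 2 applies. It gives a solution with

$$\bar\eta\le\varrho(t)\le k\bar\eta\qquad(0\le t\le k-3).$$

This arc lies in $\mathcal A$, so $k-3\le L$. Consequently $\kappa=k\le L+3$.

By (3), $\ln\varrho$ decreases at rate at most $\kappa+1$ while $e^{-L}\le\varrho\le L^{-4}$. By (C), our solution crosses this whole range. The arc above accounts for a decrease of $\ln\varrho$ by at most $\ln\kappa$. Therefore

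$$\tau\ge\kappa-3+\frac{L-4\ln L-\ln\kappa}{\kappa+1}\ge2\sqrt{L-6\ln L}-4=\sqrt{2\Lambda}-O(1).$$

If $\kappa<4$, the rate bound alone gives the stronger estimate $\tau\ge(L-4\ln L)/5$. ∎

The proof also shows that $\tau\le L$ implies

$$|g(y)|\le2L\max\{|y|,e^{-L}\}\qquad(|y|\le2L^{-4}).\tag{5}$$

**Remark 4.** Letting $\varepsilon\to0$ shows that no continuous control function, fractional powers of $T$ included, brings all states with $F\ge F_0$ exactly to the target within a common finite time.

## 4 Concave and monotone control of two-level systems

### 4.1 Bloch equations

From now on $N=2$ and, as in [4], $H_1$ has zero diagonal. Then $y$ is a component of the Bloch vector $(x,y,z)$, where $z=2F-1$. With a suitable orientation of the $x$-axis, (1) becomes

$$\dot x=-y,\qquad\dot y=x-zg(y),\qquad\dot z=yg(y).\tag{6}$$

Suppose that $g$ is Lipschitz and $yg(y)>0$ for $y\ne0$. The LaSalle invariant set then consists of the two poles. Hence $z\to1$ whenever $F(0)\geq F_0$, and the convergence is uniform by Dini's theorem.

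On the hemisphere $z>0$ we use $(x,y)$ as coordinates, with polar radius $R\le\varrho$ and polar angle $\theta$. The shell $\mathcal A$ contains $\{z>0,\ e^{-L}\le R\le\varrho_0/2\}$. Three facts will be used repeatedly.

First, for $x,y\ge0$, the right-hand side $x-zg(y)$ is strictly increasing in $x$.

Second, $\dot\theta=1-zxg(y)/R^2$, so

$$\dot\theta\le1\ \text{ if }xy\ge0,\qquad\dot\theta\ge1\ \text{ if }xy\le0.\tag{7}$$

Third, for $y\ne0$ put $s=x/y$ and $w=-\dot y/y=zg(y)/y-s$. Then

$$\dot s=sw-1,\tag{8}$$

and, if $g$ is continuously differentiable,

$$\dot w=1+w^2+g(y)^2-zg'(y)\,w.\tag{9}$$

### 4.2 Concave control functions

**Theorem 5.** For the two-level system, every concave $C^1$ control function satisfies $\Omega\tau(\varepsilon,f)\ge(\frac12-o(1))\Lambda$, uniformly in $f$. For each $S>0$, the first ABB law in (2), with $\gamma$ chosen so that $g'(0)=2$, satisfies $\Omega\tau=(\frac12+o(1))\Lambda$.

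**Proof.** The ABB law converges uniformly by Section 4.1, and its linearization has the double eigenvalue $-1$. Hence $R=O(e^{-\sigma t})$ for each fixed $\sigma<1$, which gives the upper bound.

For the lower bound, assume $\tau<\infty$ and fix $\delta\in(0,\frac14)$. The gain $\alpha(y)=g(y)/y$ is nonincreasing on $y>0$. Let $y_*$ be the largest $y\in[e^{-L},L^{-4}]$ with $\alpha(y)\ge2+\delta$, or $y_*=e^{-L}$ if there is none. Consider the solution through $(x,y)=(y_*,0)$.

*After this point.* If $y_*>e^{-L}$, the solution remains in the sector $0\le y\le x$. Indeed, $\dot y>0$ on one edge, and $\dot x-\dot y=zg(y)-2y>0$ on the other. Thus $x\ge y_*e^{-t}$, and the solution stays in $\mathcal A$ for a further time at least $L+\ln y_*$.

*Before this point.* By (C), the solution has crossed $y_*<R\le L^{-4}$. There $\alpha(R)<2+\delta$, so $\ln R$ decreases at rate at most $3$. We improve this rate to $\sigma=1+2\sqrt\delta$.

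The linear systems $\dot x=-y$, $\dot y=x-\alpha y$ with constant $\alpha\in[0,2+\delta]$ form a compact family whose eigenvalues have real parts greater than $-\sigma$. There is therefore a $t_1>0$ such that all their solutions satisfy $R(t_1)\ge2e^{-\sigma t_1}R(0)$. Choose $\mu\in(0,\delta)$ with $4\mu t_1\le e^{-\sigma t_1}$.

Call a radius $R\in(y_*,L^{-4}]$ *regular* if $\alpha(\mu R)-\alpha(R)\le\mu$. Treating $|y|\ge\mu R$ and $|y|\le\mu R$ separately, we get $|zg(y)-\alpha(R)y|\le4\mu R$ on the disc of radius $R$. The linear flow is nonexpansive. Hence a time step of length $t_1$ that starts at a regular radius lowers $\ln R$ by at most $\sigma t_1$.

The monotone function $\alpha$ varies by at most $3$ on $(y_*,L^{-4}]$. The irregular radii are therefore covered by $O(1)$ intervals of logarithmic length $O(1)$, and the steps that start in them lower $\ln R$ by $O(1)$ in total.

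Adding the two parts gives $\tau\ge(L-4\ln L-O(1))/\sigma$. Since $\delta$ is arbitrary, the theorem follows. ∎

### 4.3 Monotone control functions

Under a monotone function, a solution needs almost a quarter-turn to begin a fast descent, so frequent descents are costly. A long descent is also costly, because another solution crosses the same levels slowly. The next proof balances these two costs.

**Theorem 6.** For the two-level system, every monotone $C^1$ control function satisfies

$$\Omega\,\tau(\varepsilon,f)\ge\Big(\tfrac32\pi^{1/3}-o(1)\Big)\Lambda^{2/3},$$

uniformly in $f$. Neither oddness nor an amplitude bound is assumed.

**Proof.** The claim is $\tau\ge(3(\pi/2)^{1/3}-o(1))L^{2/3}$. We may assume $\tau\le4L^{2/3}$, so (5) holds. Fix $\delta\in(0,\frac14)$.

Let $W\in(0,\tau]$ be the supremum, over all solutions, of the time spent in $\mathcal A$ with $s>1/\delta$. Fix a solution that meets $\mathcal A$ and for which this time is at least $W-1$. By (C), it crosses

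$$\mathcal B=\{z>0,\ e^{-L+L^{3/4}}<R<L^{-4}\}.$$

Call a maximal time interval on which it lies in $\mathcal B$ with $0<s<1/\delta$ and $w>\delta$ a *run*. On a run we have $|y|\ge e^{-L}$, so (5) gives $w\le2L$ and $g(y)=o(1)$.

*Step 1: almost all progress is made during runs.* We show that

$$\sum_{\text{runs }I}\int_Iw\,dt\ge L-o(L).\tag{10}$$

By (7), the solution makes $O(\tau+1)$ visits to quadrants while in $\mathcal B$, and a visit with $xy<0$ lasts at most $\pi/2$. During such a visit, $M=|y|+2L|x|$ satisfies

$$\dot M=-|x|-z|g(y)|+2L|y|\ge-|x|-2Le^{-L}\ge-2M.$$

Since $R\le M\le3LR$, the visit lowers $\ln R$ by $O(\ln L)$.

When $xy>0$, the quantity $\ln\max\{|x|,|y|\}$ decreases at rate $1/s$ if $s>1$, and at rate $w$ if $s<1$. This rate is at most $1$ outside runs and at most $1+w$ in runs.

The total decrease of $\ln R$ in $\mathcal B$ is $L-o(L)$, and $(\tau+1)\ln L=o(L)$. This proves (10).

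*Step 2: a run starts slowly.* By (8), $\dot s<0$ at $s=0$, and $\dot s>0$ at $s=1/\delta$ if $w>\delta$. Hence every run begins with $w=\delta$, except possibly one that begins on the outer boundary of $\mathcal B$.

Since $g'\ge0$, equation (9) gives $\frac d{dt}\arctan w\le1+o(1)$ on a run. The passage from $w=\delta$ to $w=2/\delta$ therefore takes time at least $c_\delta=\pi/2-2\delta$.

*Step 3: each run has a slow companion.* Fix a run $I$. We may assume $y>0$ on it, after changing the signs of $x$ and $y$ and replacing $g(y)$ by $-g(-y)$ if necessary.

Start a second solution, marked by tildes, at the initial level $y$ of the run, with $\tilde x>0$ chosen so that $\dot{\tilde y}=0$. Initially $\tilde x>x$. By (9), $\tilde w$ becomes positive and stays positive while $\tilde y>0$. Trajectories do not cross, so $\tilde x>x>0$ at equal levels. The companion descends through all levels of the run, since otherwise $\dot{\tilde x}=-\tilde y$ would make $\tilde x$ negative.

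For $t\in I$, evaluate the companion at the level $y(t)$. Put $D=\tilde x-x>0$, $v=wy$ and $\tilde v=\tilde wy$. Then

$$v-\tilde v=D+(z-\tilde z)g(y)=(1+o(1))D,\qquad\dot D=-y\,\frac{v-\tilde v}{\tilde v}.$$

In particular, $D=(1-o(1))v$ at the beginning of $I$.

Let $J$ be a component of $\{t\in I:D<(1-\delta)v\}$. On $J$ we have $\tilde v\ge\delta v/2$. Together with (9), this gives

$$\frac d{dt}\ln D\ge-\frac4{\delta^2},\qquad\frac d{dt}\ln v\le\frac{1+g^2}{w}\le\frac2\delta.\tag{11}$$

The interval $J$ begins with $D/y=(1-\delta)w\ge\delta/2$, and $D/y\le2L$ throughout $J$. Integrating $\frac d{dt}\ln(D/y)\ge w-4/\delta^2$ yields

$$\int_Jw\,dt\le\ln\frac{4L}\delta+\frac{4|J|}{\delta^2}.$$

If $D<(1-2\delta)v$ somewhere in $J$, then $\ln(D/v)$ has fallen by at least $\delta$, and (11) forces $|J|\ge\delta^3/6$. For these components, $\int_Jw\,dt=O(|J|\ln L)$. Hence the set

$$E_I=\{t\in I:\ w\ge2/\delta,\ D\ge(1-2\delta)v\}$$

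satisfies

$$\ell_I:=\int_{E_I}w\,dt\ge\int_Iw\,dt-O(|I|\ln L).\tag{12}$$

At the levels $y(t)$ with $t\in E_I$, the companion has $\tilde s\ge D/y\ge(1-2\delta)w>1/\delta$. Consider a maximal interval of its forward motion on which $\tilde s>1/\delta$ and which contains one of these levels.

On this interval, $\ln\tilde x$ decreases at rate less than $\delta$. Since $\tau=o(L^{3/4})$, fact (C) shows that the interval ends before the companion leaves $\mathcal A$. It ends with $\tilde s=1/\delta$, because $\tilde y$ cannot fall to zero while $\tilde x>0$. It begins with $\tilde s\ge1/\delta$. By (8), its length is at least $\int\tilde s\,|d\ln\tilde y|$.

Summing over these intervals and applying the Cauchy–Schwarz inequality, we obtain, whenever $\ell_I>0$,

$$W\ge\int_{E_I}\tilde s\,w\,dt\ge(1-2\delta)\int_{E_I}w^2dt\ge(1-2\delta)\frac{\ell_I^2}{|E_I|}.\tag{13}$$

*Step 4: summation.* Put $B=(1-2\delta)c_\delta$. By Step 2 and (13), a non-exceptional run with $\ell_I>0$ satisfies

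$$|I|\ge c_\delta+|E_I|\ge2\ell_I\sqrt{B/W}.$$

For the exceptional run, the same holds with $|I|+c_\delta$ on the left. By (10) and (12), $\sum_I\ell_I\ge L-o(L)$. Runs are disjoint from the times at which $s>1/\delta$. Therefore

$$\tau\ge W-1-c_\delta+2(L-o(L))\sqrt{B/W}\ge(3-o(1))\,B^{1/3}L^{2/3},$$

where the last step minimizes over $W$. Finally, $B\to\pi/2$ as $\delta\to0$. ∎

## 5 Asymptotically optimal control functions

### 5.1 Design

We prescribe one fast trajectory and read the control function from it. The trajectory has $\dot y=0$ at a geometric sequence of levels. These levels will hold back every delayed solution until it merges with the prescribed one.

We use two sets of parameters.

- **Comb design:** $\kappa=\sqrt L$, $h=\kappa^{-2}$ and $\varphi(t)=\kappa^7t^2$.
- **Staircase design:** $\kappa=(2L/\pi)^{1/3}$, $h=\pi$, and $\varphi(t)=\tan t$ for $t<\pi/2$, with $\varphi(t)=\infty$ afterwards.

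Let $t_0=2\ln L$ and $t_k=t_0+kh$. Define a Lipschitz function $w$ by

$$w(t)=\begin{cases}\min\{1,\ t_0-t\},&0\le t\le t_0,\\ \min\{\varphi(t-t_k),\ \kappa,\ \kappa^4(t_{k+1}-t)\},&t_k\le t\le t_{k+1}.\end{cases}$$

It vanishes exactly at the times $t_k$. Its integral $\ell$ over one period satisfies

$$\ell=h(\kappa-O(1))\ \ \text{(comb)},\qquad\ell=\tfrac\pi2\kappa+O(\ln\kappa)\ \ \text{(staircase)}.\tag{14}$$

Fix $\bar y\in(0,\frac1{20}]$, independent of $L$, and set

$$Y(t)=\bar y\,e^{-\int_0^tw},\qquad X(t)=\int_t^\infty Y,\qquad Z=\sqrt{1-X^2-Y^2}.$$

The integral of $w$ over any interval of length $6$ is at least $1$, so $X\le10Y$. Since $Y$ is strictly decreasing, we can define $g$ on $(0,\bar y]$ by

$$g(Y(t))=G(t):=\frac{X(t)+w(t)Y(t)}{Z(t)}.\tag{15}$$

Extend $g$ as a constant for $y\ge\bar y$, and then as an odd function.

By construction, $(X,Y,Z)$ solves (6). Denote its path by $\Gamma$. It is a graph $x=\hat x(y)$ over $(0,\bar y]$, and we put $\hat x(0)=0$. Write $\eta_k=Y(t_k)$, so that $\eta_0=O(L^{-2})$ and $\eta_{k+1}=e^{-\ell}\eta_k$.

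**Lemma 7.** The function $g$ is continuous and has the following properties.

i) $0<g(y)\le(\kappa+11)y$ on $(0,\bar y]$, and $g(y)\le13y$ on $[\eta_0,\bar y]$.

ii) As $L\to\infty$, $g$ converges uniformly to the odd Lipschitz function $g_*$ that equals $2y/\sqrt{1-2y^2}$ on $[0,\bar y]$ and is constant for $y\ge\bar y$.

iii) In the staircase design, $g$ is nondecreasing.

iv) In both designs, a solution that meets $\Gamma$ follows $\Gamma$ afterwards.

**Proof.** Continuity and i) follow from (15), because $X\le10Y$, $Z\ge0.86$, and $Z=1-O(L^{-4})$ for $t\ge t_0$.

For $t\le t_0-1$, we have $w=1$ and $X=Y+O(L^{-2})$. For later times, both $g(Y)$ and $g_*(Y)$ are $O(\kappa L^{-2})$. This proves ii).

Differentiating $ZG=X+wY$ and using $\dot Z=YG$ gives, almost everywhere,

$$Z\dot G=Y(\dot w-1-w^2-G^2).$$

Thus $g$ is nondecreasing at the levels where $\dot w\le1+w^2$. This inequality holds almost everywhere in the staircase design, which proves iii).

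In both designs the inequality holds near each $t_k$, so $g$ is nondecreasing near each $\eta_k$. At every other positive level, $g$ is locally Lipschitz. Since $z>0$, the planar vector field in (6) satisfies a one-sided Lipschitz condition near each point of $\Gamma$. This gives forward uniqueness and proves iv). ∎

### 5.2 Settling time of the designs

**Lemma 8.** With the function (15), every solution that starts with $z>0$ and $R\le\bar y$ reaches $R\le e^{-L-1}$ within time

$$\frac{Lh}{\ell}+(\kappa+11)(\ell+1)+O(\ln L).\tag{16}$$

**Proof.** The system is symmetric under $(x,y)\mapsto(-x,-y)$. Up to this symmetry, a nonzero state off $\Gamma$ lies in one of three regions.

*Region I: $0<x<\hat x(y)$.* Here $\dot y$ is smaller than on $\Gamma$ at the same level. The solution therefore descends through any range of levels at least as fast as $\Gamma$. In this region and on $\Gamma$ we have $R\le11y$. Unless it reaches the origin, the solution can leave only onto $\Gamma$, or through $x=0$ into Region II.

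*Region II: $x\le0<y$.* By (7), the solution reaches $y=0$ within time $\pi/2$. It is then at the origin or in the mirror image of Region III.

*Region III: $y\ge0$ and $x>\hat x(y)$.* Here $y$ is positive after the initial instant. At each level $\eta_k$, the value of $\dot y$ is zero on $\Gamma$ and hence positive in Region III. The solution therefore cannot descend through any $\eta_k$ until it meets $\Gamma$. We bound the time until this happens.

Suppose that $g(y)\le Ky$ at the levels visited. Then (8) gives $\dot s\le-1-(s-K)^2$ whenever $s\ge K$. Hence $s\le K$ from time $\pi/2$ onwards. Take $K=\kappa+11$, and let $y_1$ be the level at time $\pi/2$.

If $y_1<\eta_0$, choose $k$ with $\eta_k\le y_1<e^\ell\eta_k$. At that time $x\le Ke^\ell\eta_k$, and afterwards

$$\dot x=-y\le-\max\{x/K,\ \eta_k\}.$$

This would make $x$ vanish within time $K(\ell+1)$, so the solution meets $\Gamma$ sooner.

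If $y_1\ge\eta_0$, the level stays at least $\eta_0$. The same argument applies with $K=13$ and with $t_0$ in place of $\ell$, and it gives a time $O(\ln L)$.

*Total time.* A solution visits Regions I, II and III at most once each, in this order, and then follows $\pm\Gamma$. If it leaves Region I through $x=0$, then $R=|y|$ at that moment. Since $R$ is nonincreasing, it later joins $\pm\Gamma$ at a value of $|y|$ that is no higher. Its descents in Region I and on $\pm\Gamma$ thus cover disjoint ranges of $|y|$.

The two descents together take no longer to reach $|y|\le e^{-L-4}$ than $\Gamma$ does, which is at most $t_0+h+(L+4)h/\ell$. At that point $R\le e^{-L-1}$. Adding the times in Regions II and III gives (16). ∎

**Theorem 9.** Consider the two-level system, and fix $S>0$. For each small $\varepsilon$ there are odd real-analytic control functions $f_1,f_2$, bounded by $S$, such that $f_2$ is monotone and

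$$\Omega\,\tau(\varepsilon,f_1)\le\sqrt{2\Lambda}+O(\ln\Lambda),\qquad\Omega\,\tau(\varepsilon,f_2)\le\Big(\tfrac32\pi^{1/3}+o(1)\Big)\Lambda^{2/3}.$$

**Proof.** Choose $\bar y$ so small that $g_*$ satisfies the amplitude bound strictly. By Lemma 7 ii), so does $g$ for large $L$.

By Section 4.1, the flow of $g_*$ takes every state with $F\ge F_0$ into $\{z>0,\ R\le\bar y/2\}$ within a fixed time. By Lemma 7 ii) and Gronwall's inequality, every solution for $g$ is in $\{z>0,\ R\le\bar y\}$ at that time. Lemma 8 then gives a time $t_*$, of the form (16), at which all these solutions satisfy

$$1-F\le R^2/2\le\varepsilon/2.$$

By (14), the comb design has $t_*=2\sqrt L+O(\ln L)$. The staircase design has

$$t_*=(1+o(1))\Big(\frac{2L}\kappa+\frac{\pi\kappa^2}2\Big)=\big(3(\pi/2)^{1/3}+o(1)\big)L^{2/3}.$$

These are the asserted values.

It remains to smooth $g$. Keep $\varepsilon$ fixed, and convolve $g$ with centered Gaussians whose widths tend to zero. The resulting functions $g_j$ are real-analytic and converge uniformly to $g$. They inherit oddness, positivity on $y>0$, the amplitude bound and, in the staircase design, monotonicity.

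Suppose that for infinitely many $j$, some solution for $g_j$ with $F(0)\ge F_0$ has $1-F(t_*)>\varepsilon$. The Arzelà–Ascoli theorem then gives a solution for $g$ with $F(0)\ge F_0$ and $1-F(t_*)\ge\varepsilon$, which is a contradiction. Since $F$ is nondecreasing, every $g_j$ with large $j$ has settling time at most $t_*$. ∎

Theorems 3, 5, 6 and 9 together give the exact asymptotics.

**Corollary 10.** Consider a two-level system with transition frequency $\Omega>0$ and a nonzero off-diagonal control Hamiltonian. Fix $S>0$ and $F_0\in(0,1)$, and take infima over $C^1$ control functions with $|f|\le S$. As $\varepsilon\to0$,

$$\begin{aligned}\inf_{f\text{ concave}}\Omega\,\tau(\varepsilon,f)&=\big(\tfrac12+o(1)\big)\ln(1/\varepsilon),\\ \inf_{f\text{ monotone}}\Omega\,\tau(\varepsilon,f)&=\big(\tfrac32\pi^{1/3}+o(1)\big)\big(\ln(1/\varepsilon)\big)^{2/3},\\ \inf_{f}\ \Omega\,\tau(\varepsilon,f)&=\sqrt{2\ln(1/\varepsilon)}+O\big(\ln\ln(1/\varepsilon)\big).\end{aligned}$$

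**Remark 11.** The leading terms do not depend on $S$ or on the coupling strength, so a stronger field cannot improve them. The lower bounds concern one function of $T$ that must serve all initial states. They do not restrict controls that also use time, memory or further components of the state.

## 6 Example

The two-level example of [4] has $\Omega=0.4$, unit coupling and $S=0.2$. With the Lyapunov function used there, the standard law with $K=0.4$ gives $g(y)=y$, and the first ABB law gives $g(y)=\tanh(\gamma y/4)$. For these fixed laws, the leading term of $\tau$ follows from the slowest eigenvalue of the linearization. Corollary 10 supplies the optimal values.

| Control function | Leading term of $\tau$ |
|---|---|
| ABB with $\gamma=11$, as chosen in [4] | $2.90\,\Lambda$ |
| standard law with $K=0.4$ | $2.50\,\Lambda$ |
| ABB with $\gamma=8$, optimal among concave laws | $1.25\,\Lambda$ |
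| staircase design | $5.49\,\Lambda^{2/3}$ |
| comb design | $3.54\,\Lambda^{1/2}$ |

These are asymptotic values. They omit lower-order terms, so they do not rank the laws at the moderate accuracies simulated in [4].

## 7 Conclusions

With one field and a non-degenerate target, Lyapunov control of the form $u=f(T)$ has a worst-case settling time of at least $(\sqrt{2\ln(1/\varepsilon)}-O(1))/\Omega$ in every finite dimension. For two levels with a transverse field, smooth bounded functions attain this bound to leading order. Requiring monotonicity raises the exponent of $\ln(1/\varepsilon)$ from $1/2$ to $2/3$, and requiring concavity raises it to $1$. The leading constant is exact in all three cases.

The staircase and comb functions depend on $\varepsilon$ and on the system parameters, and we have not studied their sensitivity to model errors. We also leave open whether the order $\sqrt{\ln(1/\varepsilon)}$ can be attained with one field when $N\ge3$.
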